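\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dg}{\mathsf{d}}

\title[Exact Data Rates for Secure State-Tracking]{Exact Data Rates for Decentralized Secure State-Tracking with Spoofed Sensors and Byzantine Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the bit rates at which all honest nodes of a network can track a linear time-invariant system while an omniscient adversary spoofs some sensors and controls some nodes. The network is any known synchronous directed graph, and the attacked set is a fixed but unknown member of a known family. Algorithms are deterministic, and rates are averages that allow bursts of bounded size. Without noise, asymptotic tracking is possible if and only if two conditions hold. After removing any two attacked sets, each remaining node must be reachable from a detectable set of sensors. After removing any one, each undetectable set of nodes must receive at a rate above the entropy of the dynamics it cannot observe. Thus, once tracking is possible at all, lies cost no more bandwidth than silence. Convergence that is uniform over attacks and over a ball of initial states needs exactly one more condition, on cuts without feedback, and this condition is automatic in undirected networks. Our algorithms tolerate noise of known bound and need no assumption on the sampling rate. They are not computationally efficient.
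\end{abstract}

\maketitle

\section{Introduction}

A network that monitors an unstable process needs redundancy to survive an attack, and it needs bandwidth to keep up with the process. Each need is well understood alone. Tolerating $s$ spoofed sensors requires detectability after the removal of $2s$ sensors. Tracking over one trusted channel requires a bit rate above the sum of the logarithms of the magnitudes of the unstable eigenvalues. This paper determines how the two requirements combine.

The question comes from the work of Mao and Tabuada \cite{MT} on Decentralized Secure State-Tracking (DSST). They observed that nodes need only a linear compression of the network's measurements. They used this to solve DSST for $2s$-sparse detectable systems on undirected networks, with real-valued messages and fast enough sampling. They wanted the compression to be as strong as possible, and they left open the case of Byzantine nodes, which need not follow the algorithm. These two aims appear to conflict. Compression removes the redundancy that exposes a lie, and one false message contaminates every linear combination that it enters.

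\subsection{Related Work}

The $2s$ threshold for centralized estimation is found in \cite{FTD,CWH,NM}. For networks with Byzantine nodes, Mitra and Sundaram \cite{MS} proved necessary conditions in terms of cuts made of two possible attacked sets, together with separate sufficient conditions. Other resilient observers appear in \cite{LKS,AY}. These works exchange real numbers and do not ask for the least bit rate.

Data-rate theorems without an adversary are classical for one channel \cite{TM,NFZE}. Matveev and Savkin \cite{MSav} treat several sensors, with conditions involving determinants on unobservable subspaces, as ours do. More recent work covers multiple access channels \cite{ZNF} and Gaussian networks at high signal-to-noise ratio \cite{Li}. Rates have also been studied under denial of service \cite{DoS} and eavesdropping \cite{Wiese}, where no false data are injected.

The closest adversarial results concern the transmission of messages. Kosut and Tong \cite{KT} characterize source coding rates for Byzantine sensors that are linked directly to one decoder, and show that variable rates and feedback help. In multi-hop networks, Byzantine nodes can push the capacity below the cut-set bound \cite{KTT}, and feedback links affect it \cite{KHEA}. Liang and Vaidya \cite{LV} attain at least one third of the capacity of Byzantine broadcast in $(2s+1)$-connected networks with at least $3s+1$ nodes. They transmit, run a separate equality check, and fall back on a rare and expensive phase of dispute control \cite{BH}. Our second algorithm follows that outline. We know of no earlier exact rate region for secure tracking over a general network, even for sensor attacks alone.

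\subsection{Our Approach and Contributions}

We work with a known synchronous network, a fixed attacked set, deterministic algorithms, and rates that allow bounded bursts. The system, the directed graph and the family of possible attacks are arbitrary. Our contributions are the following.
\begin{enumerate}
\item We find the exact rate region for asymptotic tracking (Theorem~\ref{thm:asym}). Pairs of attacks decide whether tracking is possible, but only single attacks enter the rate inequalities.
\item We find the exact rate region for uniform tracking (Theorem~\ref{thm:unif}). Pairs of attacks now enter the inequality of a cut precisely when that cut has no feedback.
\item We deduce that the two regions coincide on undirected networks. In particular, we obtain the exact rate region for the attack model of \cite{MT}, with no condition on sampling (Corollary~\ref{cor:undirected}).
\end{enumerate}

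Two features make the rates exact. First, the packets that carry the state also verify it, so no bandwidth goes to a separate check. Second, nodes remove false data by a local rule and never have to agree on who is faulty. This matters because our conditions allow networks in which Byzantine agreement is impossible. The price is computation: the decoders search exhaustively, the constants are very large, and the first algorithm stores its whole history. Table~\ref{tab} compares the settings.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Adversary & Network & Rates determined\\ \hline
\cite{MT} & sensors & undirected & no (real messages)\\
\cite{MS} & nodes & directed & no (real messages)\\
\cite{KT} & encoders & one decoder & yes, for memoryless sources\\
\cite{LV} & nodes & $(2s+1)$-connected & within a factor $3$, for broadcast\\
This paper & sensors and nodes & directed & yes, for tracking\\ \hline
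\end{tabular}
\medskip
\caption{The closest earlier results.}\label{tab}
\end{table}

\subsection{Paper Organization}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:solv} states the theorems and proves necessity. Section~\ref{sec:blocks} reduces tracking to a sequence of quantized problems, Section~\ref{sec:code} constructs the code, and Section~\ref{sec:solve} proves sufficiency. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries and Notations}\label{sec:notation}

\subsection{Basic Notions}

Norms are Euclidean and logarithms have base $2$. The field with a prime number $q$ of elements is $\mathbb{F}_q$. The set of nodes is $P=\{1,\dots,p\}$.

\subsection{Matrix Related Notions}

Let $A\in\mathbb{R}^{n\times n}$, and let $C_i$ be the output matrix of node $i$. The matrix $\cO_i$ stacks $C_i,C_iA,\dots,C_iA^{n-1}$. Let $\cX$ be the real invariant subspace belonging to the eigenvalues of $A$ of magnitude at least $1$, and let $\Pi$ be the spectral projection onto $\cX$. For $Q\subseteq P$ put
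\[
\cU(Q)=\cX\cap\bigcap_{i\in Q}\ker\cO_i,\qquad h(Q)=\log\bigl|\det (A|_{\cU(Q)})\bigr|.
\]
We call $Q$ \emph{detectable} if $\cU(Q)=\{0\}$, and then $h(Q)=0$. The entropy $h(Q)$ is nonnegative and does not increase as $Q$ grows. We write $h_0=h(\emptyset)$.

\subsection{Graph Related Notions}

The network is a directed graph $\cG=(P,\mathcal{E})$ without loops, whose edges are called links. It is \emph{undirected} if the reverse of every link is a link. Deleting the nodes of $B$ gives $\cG-B$. We write $u\to v$ if $(u,v)\in\mathcal{E}$ or $u=v$. A \emph{walk} of length $j\ge0$ is a sequence $\pi=u_0u_1\cdots u_j$ with $u_0\to u_1\to\dots\to u_j$, so a walk may pause at a node. Its origin is $o(\pi)=u_0$, and $\pi v$ is its extension by $v$.

\section{Problem Formulation and Key Idea}\label{sec:problem}

\subsection{System Model}

The system and the measurements are
\begin{equation}\label{eq:sys}
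x[t+1]=Ax[t]+w[t],\qquad y_i[t]=C_ix[t]+\nu_i[t]+e_i[t],\quad i\in P,
\end{equation}
where $\|w[t]\|,\|\nu_i[t]\|\le\omega$. Measurements may be vectors, and $C_i=0$ is allowed.

An \emph{attack pattern} is a pair $F=(B,K)$ with $B\subseteq K\subseteq P$. Sensors in $K$ are spoofed: $e_i$ is arbitrary for $i\in K$ and zero otherwise. Nodes in $B$ are Byzantine: they send arbitrary messages, which may differ from link to link. Nodes outside $B$ are \emph{honest}, even if their sensors are spoofed. For $F'=(B',K')$ we put $F\cup F'=(B\cup B',K\cup K')$.

The adversary picks a pattern from a nonempty family $\cF$. The model of \cite{MT} is $B=\emptyset$, $|K|\le s$. The usual Byzantine model is $B=K$, $|K|\le s$. An \emph{execution} is a choice of the pattern, the initial state, the noise, the signals $e_i$ and the Byzantine messages. Our guarantees hold in every execution, so nothing is secret from the adversary.

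\subsection{Assumptions}

\begin{assumption}\label{as1}
The pattern does not change with time. The nodes know $A$, all $C_i$, $\cG$, the link rates, $\cF$ and $\omega$, but not the pattern.
\end{assumption}

\begin{assumption}\label{as2}
In each time step, each node sends one message on each outgoing link. The messages and the estimate $\hat x_v[t]$ of an honest node $v$ are deterministic functions of its measurements up to time $t$ and of the messages sent to it before time $t$.
\end{assumption}

\begin{assumption}\label{as3}
Each link $(u,v)$ has a rate $c_{uv}>0$. An algorithm must have a constant $\sigma$ with the following property. In any window of $L$ consecutive steps, at most $2^{c_{uv}L+\sigma}$ different message strings occur on $(u,v)$, over all executions in which $u$ is honest.
\end{assumption}

So a link carries $c_{uv}$ bits per step, up to a bounded burst. Unused bandwidth cannot be saved without limit. The two directions of an undirected edge may have different rates.

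\subsection{The Rate-Limited Secure State-Tracking Problem}

\begin{definition}
Let $\omega=0$. An algorithm achieves \emph{asymptotic tracking} if $\|\hat x_v[t]-x[t]\|\to0$ at every honest node in every execution, for all $x[0]\in\mathbb{R}^n$. Now fix $\rho>0$ and admit only executions with $\|x[0]\|\le\rho$. An algorithm achieves \emph{uniform tracking} if the supremum of $\|\hat x_v[t]-x[t]\|$ over these executions and their honest nodes tends to $0$.
\end{definition}

Asymptotic tracking is the requirement of \cite{MT}. It lets the adversary wait and cause a large transient at a late time. Uniform tracking forbids this.

\subsection{Key Idea}

Nodes exchange linear combinations of the low-order digits of their measurements. Each packet has a label, which lists the walks along which its ingredients travelled. A node that learns the state, however late, can audit its old packets and refuse the labels of false ones. It cannot refuse the sender, who may be an honest node that was deceived. But such a sender refuses one of its own inputs in the same audit, and this changes its label. There are finitely many labels, so the adversary has finitely many effective lies.

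For uniform tracking, lies must also be noticed at once. We choose the code so that, if every honest node finds its packets consistent with some state, then all these states are close to the true one. Otherwise some node raises an alarm, and the nodes that hear it send uncompressed data. Extra bandwidth is needed only where the alarm cannot be heard.

\section{Solvability of Rate-Limited DSST}\label{sec:solv}

\begin{definition}
Let $F=(B,K)$ be any pattern and let $\emptyset\ne S\subseteq P\setminus B$. An \emph{$F$-feeder} of $S$ is a node outside $S\cup B$ with a link into $S$. Let $c_F(S)$ be the total rate of the links from these feeders into $S$. The set $S$ is \emph{$F$-supplied} if
\[
S\setminus K\text{ is detectable}\qquad\text{or}\qquad c_F(S)>h(S\setminus K).
\]
A nonempty set $S\subseteq P\setminus(B\cup B')$ is \emph{feedback-free} for $(F,F')$ if none of its $(F\cup F')$-feeders is reachable from $S$ in $\cG-B$, and none is reachable from $S$ in $\cG-B'$.
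\end{definition}

We use three conditions, each required for all $F,F'\in\cF$.
\begin{itemize}
\item[(C1)] Every nonempty $S\subseteq P\setminus B$ is $F$-supplied.
\item[(C2)] If a nonempty $S\subseteq P\setminus(B\cup B')$ has no $(F\cup F')$-feeder, then $S\setminus(K\cup K')$ is detectable.
\item[(C3)] Every set that is feedback-free for $(F,F')$ is $(F\cup F')$-supplied.
\end{itemize}
Condition (C2) does not involve the values of the rates. It is the analogue for our model of the cut condition of \cite{MS}. It follows from (C3), because a set without feeders is feedback-free.

\begin{theorem}\label{thm:asym}
Under Assumptions~\ref{as1}--\ref{as3}, asymptotic tracking is achievable if and only if \textup{(C1)} and \textup{(C2)} hold. In that case there are $\gamma>0$ and $\alpha\in(0,1)$ such that, for each $\omega\ge0$, some algorithm gives
\[
\|\hat x_v[t]-x[t]\|\le\gamma(\alpha^t+\omega)
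\]
at all honest nodes, for all $t$ beyond a time that depends on the execution.
\end{theorem}

\begin{theorem}\label{thm:unif}
Under Assumptions~\ref{as1}--\ref{as3}, uniform tracking is achievable if and only if \textup{(C1)} and \textup{(C3)} hold. In that case there are $\gamma>0$ and $\alpha\in(0,1)$ such that, for each $\rho>0$ and $\omega\ge0$, some algorithm gives
\[
\|\hat x_v[t]-x[t]\|\le\gamma(\rho\alpha^t+\omega)
\]
at all honest nodes, for all $t\ge0$, in all executions with $\|x[0]\|\le\rho$.
\end{theorem}

\begin{corollary}\label{cor:undirected}
Let Assumptions~\ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item[(a)] On an undirected network, both kinds of tracking are achievable exactly when \textup{(C1)} and \textup{(C2)} hold.
\item[(b)] On a connected undirected network with at most $s$ spoofed sensors and no Byzantine nodes, both are achievable exactly when $P\setminus K$ is detectable for all $|K|\le2s$ and
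\[
\sum_{(u,v)\in\mathcal{E}:\ u\notin S,\ v\in S}c_{uv}>\max_{|K|\le s}h(S\setminus K)\qquad\text{for all }\emptyset\ne S\subsetneq P.
\]
\item[(c)] On any network satisfying \textup{(C2)}, both are achievable if every link has rate above $h_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
On an undirected network every feeder of $S$ is reachable from $S$ by one link, so (C3) reduces to (C2). In (b), the only set without feeders is $P$. In (c), a set with a feeder is supplied because $h\le h_0$, and a set without one is covered by (C2).
\end{proof}

The threshold in (c) is that of a single trusted channel. It does not grow with the size of the network or of the attack.

\begin{example}
Let $x[t+1]=2x[t]$. Suppose that $M\ge2s+1$ nodes measure $x$ and that any $s$ of them may be Byzantine. Each has a link of rate $c$ to one further node, which has no sensor. Asymptotic tracking is achievable exactly when $c>1/(M-s)$, and uniform tracking exactly when $c>1/(M-2s)$. Adding return links of arbitrarily small rate lowers the second threshold to the first.
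\end{example}

We now prove necessity, combining the usual volume argument \cite{TM} with the usual simulation of one execution inside another \cite{Dolev,MS}. Here $\omega=0$.

\begin{lemma}\label{lem:confuse}
Let $S$ be feedback-free for $(F,F')$ and let $x,x'\in\cU(S\setminus(K\cup K'))$. There are two executions, one with pattern $F$ starting at $x$ and one with pattern $F'$ starting at $x'$, with the following property. The nodes of $S$ give the same estimates in both for as long as the attack-free executions from $x$ and $x'$ agree on the links from the $(F\cup F')$-feeders into $S$.
\end{lemma}

\begin{proof}
In the first execution, sensors in $S\cap K$ read $C_iA^tx'$. In the second, sensors in $(S\cap K')\setminus K$ read $C_iA^tx$. All other measurements are true. Each node of $S$ then has the same measurements in both.

In the first execution, a node $b\in B$ sends to nodes outside $S$ its messages from the attack-free execution starting at $x$. To nodes of $S$ it sends a fixed message if $b\in B'$. Otherwise it sends them what it honestly sends in the second execution. Define the second execution symmetrically, with the same fixed message. This determines both by induction on time.

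An honest node that is not reachable from $S$ in $\cG-B$ hears only from such nodes and from $B$. In the first execution it therefore behaves as in the attack-free one. This applies to all feeders, and likewise in the second execution. So the nodes of $S$ receive the same messages in both for as long as stated.
\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:asym} and~\ref{thm:unif}]
Suppose that $S$ violates (C1) for $F$. Then $\cU=\cU(S\setminus K)$ has dimension $d\ge1$, and $c_F(S)\le h:=h(S\setminus K)$. Let $x[0]$ range over the ball $\mathcal{B}$ of radius $\rho$ in $\cU$, with $\rho=1$ for Theorem~\ref{thm:asym}. Let the sensors in $K$ read zero and the nodes in $B$ send a fixed message. All sensors in $S$ then read zero. So, for $v\in S$, the estimate $\hat x_v[t]$ takes $O(2^{ht})$ values. Let $E_t$ be the set of $x\in\cU$ with $A^tx$ within $\varepsilon$ of one of these values. As $A^t$ multiplies volume in $\cU$ by $2^{ht}$, the volume of $E_t$ is $O(\varepsilon^d)$ uniformly in $t$. Either kind of tracking gives $\mathcal{B}\subseteq\liminf_tE_t$. For small $\varepsilon$ this contradicts Fatou's lemma.

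Suppose that $S$ violates (C2). Apply Lemma~\ref{lem:confuse} with $x=0$ and $x'\ne0$. There are no feeders, so the estimates agree forever. But $A^tx'\not\to0$, since $x'\in\cX$.

Suppose that $S$ violates (C3), and define $\cU,d,h,\mathcal{B}$ as above using $K\cup K'$. Group the points of $\mathcal{B}$ by the attack-free messages on the feeder links up to time $t$. There are $O(2^{ht})$ groups. If the worst error at time $t$ is at most $\varepsilon$, Lemma~\ref{lem:confuse} shows that $A^t$ maps each group to a set of diameter at most $2\varepsilon$. Then $\mathcal{B}$ has volume $O(\varepsilon^d)$, uniformly in $t$. So the worst error cannot tend to $0$.
\end{proof}

The proof of (C1) used only an adversary that falls silent. Theorem~\ref{thm:asym} says that, given (C2), no other behavior forces higher rates.

\section{Reduction to Quantized Blocks}\label{sec:blocks}

From now on (C1) and (C2) hold. We assume $\cX\ne\{0\}$, since otherwise the zero estimate works. By padding and scaling down the measurements, we may assume that every $\cO_i$ has $m$ rows and norm at most $1$. Fix $\Gamma\ge1$ with
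\begin{equation}\label{eq:Gamma}
\|\zeta\|\le\Gamma\max_{i\in Q}\|\cO_i\zeta\|\qquad\text{for all $\zeta\in\cX$ and all detectable $Q$}.
\end{equation}

\subsection{Readings and Predictions}

Block $k\ge0$ consists of the steps $kT,\dots,(k+1)T-1$. The length $T$ is chosen last and is large. In the rest of the paper, constants in $O(\cdot)$ do not depend on $T$, $k$, $\rho$, $\omega$ or the execution. Put
\[
\Delta_k=\rho2^{-k}+\omega,\qquad \xi_k=\Pi x[kT]/\Delta_k,
\]
where $\rho=1$ for Theorem~\ref{thm:asym}. We omit $k$ when the block is clear.

The projection $\Pi$ is a polynomial in $A$, so it preserves $\ker\cO_i$. Hence $\cO_i\Pi=G_i\cO_i$ for some matrix $G_i$. Node $i$ applies $G_i/\Delta_k$ to its first $n$ measurements of the block and rounds. This gives a \emph{reading} $z_i\in\mathbb{Z}^m$ with
\begin{equation}\label{eq:reading}
\|z_i-\cO_i\xi\|\le\kappa_0\qquad(i\notin K),
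\end{equation}
where $\sqrt m\le\kappa_0=O(1)$. Put $\kappa=2\Gamma\kappa_0$. An estimate $\hat\xi\in\cX$ is \emph{accurate} if $\|\hat\xi-\xi\|\le\kappa$.

From an estimate of $\xi_{k-1}$ a node forms the \emph{prediction} $\bar\xi=(\Delta_{k-1}/\Delta_k)A^T\hat\xi_{k-1}$. Here and below $A^T$ is the $T$-th power of $A$. On $\cX$ we have $\|A^{-j}\|=O(j^{n-1})$. So, if the estimate is accurate, then $\|A^{-T}(\xi_k-\bar\xi)\|=O(T^n)$. For large $T$ this gives
\begin{equation}\label{eq:pred}
\xi_k\in\bar\xi+\Omega,\qquad \Omega:=A^T\{\zeta\in\cX:\|\zeta\|\le T^{n+1}\}.
\end{equation}
If $\|x[0]\|\le\rho$, then \eqref{eq:pred} also holds for $k=0$ with $\bar\xi=0$.

During block $k+1$ a node outputs $\hat x_v[t]=\Delta_kA^{t-kT}\hat\xi_k$, and during block $0$ it outputs $0$. If $\hat\xi_k$ is accurate, the error in $\Pi x[t]$ is at most $\Delta_k$ times a constant depending on $T$. The stable part of $x[t]$ is $O(\|x[0]\|\alpha_0^t+\omega)$ for some $\alpha_0<1$. We take $\alpha=2^{-1/T}>\alpha_0$. It therefore suffices that honest nodes have accurate estimates of $\xi_k$ at the end of block $k$. For Theorem~\ref{thm:asym} we need this for all large $k$, and for Theorem~\ref{thm:unif} for all $k$.

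\subsection{Flooding}

To \emph{flood modulo $\mu$}, the nodes forward the residues $z_i\bmod\mu$ along all walks of length $p$, in $p$ rounds, as in \cite{Dolev}. This uses $O(\log\mu)$ bits per link. A walk is \emph{clean} for $F=(B,K)$ if its origin is outside $K$ and it avoids $B$.

\begin{lemma}\label{lem:flood}
After a flood modulo $\mu$, an honest node $v$ that has a point $\zeta$ with $\|\zeta-\xi\|+\kappa_0<\mu/2$ can compute an accurate estimate of $\xi$.
\end{lemma}

\begin{proof}
The node lifts the residue received along $\pi$ to the congruent integer vector $z_\pi$ nearest to $\cO_{o(\pi)}\zeta$. If $\pi$ is clean, then $z_\pi=z_{o(\pi)}$. The node picks $F'\in\cF$ with $v\notin B'$, and $\hat\xi\in\cX$, such that $\|z_\pi-\cO_{o(\pi)}\hat\xi\|\le\kappa_0$ whenever $\pi$ is clean for $F'$. The true pair $(F,\xi)$ qualifies.

Let $S$ be the set of nodes that reach $v$ in $\cG-(B\cup B')$. It has no $(F\cup F')$-feeder, so $Q=S\setminus(K\cup K')$ is detectable by (C2). Each $i\in Q$ has a walk of length $p$ to $v$ that is clean for both patterns. Hence $\|\cO_i(\hat\xi-\xi)\|\le2\kappa_0$, and \eqref{eq:Gamma} applies.
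\end{proof}

So $O(1)$ bits turn any error of size $O(1)$ into an error of at most $\kappa$. This keeps the tolerances below from growing from block to block.

\section{Design of the Compression Matrices}\label{sec:code}

\subsection{Parameters and Linear Maps}

Choose rates $0<c'_{uv}<c_{uv}$ and $g\in(0,1)$ so that each inequality $c_F(S)>h(S\setminus K)$ required by (C1) holds in the form
\begin{equation}\label{eq:margin}
c'_F(S)\ge h(S\setminus K)+2g.
\end{equation}
If (C3) holds, do the same for its inequalities. Choose an integer $r\ge(p+1)(h_0+2)/g$, and let $N$ be the number of walks of length at most $r$. Put
\[
\tau=(2r+1)\kappa,\qquad\bar\tau=6\Gamma\tau,\qquad\eta=g/(2p).
\]
Fix $\beta>0$ such that $\Omega$ lies in the ball of radius $2^{\beta T}$ for large $T$. Fix a prime $q$ with $2mN(\beta+1)<\eta\log q$. None of these depends on $T$.

Let $D=\lceil(\beta+1)T/\log q\rceil$. For $z\in\mathbb{Z}^m$, let $\dg(z)\in\mathbb{F}_q^{mD}$ list the base-$q$ digits of the coordinates of $z\bmod q^D$. Carries in an addition are $0$ or $1$, so
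\begin{equation}\label{eq:carry}
\dg(z)-\dg(z')-\dg(z-z')\in\{0,1\}^{mD}.
\end{equation}

The code has $r$ rounds. For each $u\to v$ and each round $j$ it has a matrix $M^j_{uv}$ over $\mathbb{F}_q$ with $b_{uv}$ rows, where
\[
b_{uv}=\Bigl\lceil\frac{c'_{uv}T}{r\log q}\Bigr\rceil\quad(u\ne v),\qquad b_{vv}=\Bigl\lceil\frac{(h_0+1)T}{\log q}\Bigr\rceil.
\]
The case $u=v$ represents memory and uses no link. An \emph{array} $a$ assigns vectors $a(\pi)\in\mathbb{F}_q^{mD}$ to walks. Put $(a|v)(\pi)=a(\pi v)$ and define
\begin{equation}\label{eq:Phi}
\Phi^0_v(a)=a(v),\qquad\Phi^j_v(a)=\bigl(M^j_{uv}\Phi^{j-1}_u(a|v)\bigr)_{u\to v}.
\end{equation}
This fixes the numbers of columns. The vector $\Phi^j_v(a)$ is a sum of contributions from the walks of length $j$ that end at $v$. Each contribution uses exactly one matrix from each of the rounds $1,\dots,j$.

We draw all matrices independently and uniformly, as in random linear network coding \cite{Ho}. We then exclude all harmful differences of quantized data by counting them, as is also done in \cite{Li}. The added difficulty is that the adversary may lead different nodes to different false states.

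\subsection{Error Arrays}

Fix $F=(B,K)\in\cF$.

\begin{definition}
An \emph{error array} with shift $\zeta\in2\Omega$ and tolerance $\theta\in[\kappa_0,\bar\tau]$ is an array $\delta$ on all walks of length at most $r$, such that each walk $\pi$ satisfies one of the following:
\begin{itemize}
\item $\delta(\pi)=\dg(z)-\dg(z')$ for some $z,z'\in\mathbb{Z}^m$ with $\|z-z'-\cO_{o(\pi)}\zeta\|\le\theta$;
\item $\pi$ is not clean and $\delta(\pi)=0$.
\end{itemize}
Let $Q(\delta)$ be the set of origins of the clean walks on which $\delta$ vanishes. We call $\delta$ \emph{large} if $Q(\delta)$ is not detectable. The array $\delta^\circ$ equals $\delta$ on clean walks and $0$ elsewhere.
\end{definition}

An assignment that obeys this rule on some walks extends to an error array: on the others, take $z'=0$ and let $z$ be a rounding of $\cO_{o(\pi)}\zeta$. The set of error arrays is finite and does not depend on the matrices.

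\begin{lemma}\label{lem:count}
For large $T$ the following hold.
\begin{enumerate}
\item[(a)] If an error array with shift $\zeta$ and tolerance $\theta$ is not large, then $\|\zeta\|\le\Gamma\theta$.
\item[(b)] For each $i$ in a set $Q$, prescribe a value on one clean walk with origin $i$. At most $2^{(h(Q)+\eta)T}$ error arrays take these values.
\end{enumerate}
\end{lemma}

\begin{proof}
All differences $z-z'$ in the definition have norm less than $q^D/2$, so $\dg(z-z')$ determines $z-z'$. Also $\dg(z)=\dg(z')$ forces $z=z'$. Hence $\|\cO_i\zeta\|\le\theta$ for $i\in Q(\delta)$, and \eqref{eq:Gamma} gives (a).

By \eqref{eq:carry}, the prescribed values leave at most $2^{mDp}$ choices for the differences $z-z'$ on the prescribed walks. Fix one choice. Two shifts compatible with it differ by an element of
\[
\mathcal{D}=\{\zeta\in4\Omega:\|\cO_i\zeta\|\le2\bar\tau\text{ for all }i\in Q\}.
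\]
Each point of $\mathcal{D}$ is within $O(1)$ of its orthogonal projection onto $\cU(Q)$. Consider the unit balls of $\cU(Q)$ around these projections. The map $A^{-T}$ sends them all into a ball of $\cU(Q)$ of radius $O(T^{n+1})$. So their union has volume at most $2^{h(Q)T}T^{O(1)}$. Taking a maximal disjoint family, we cover $\mathcal{D}$ by $2^{h(Q)T}T^{O(1)}$ balls of radius $O(1)$. If $\cU(Q)=\{0\}$, one ball suffices.

Once the shift is confined to a ball of radius $O(1)$, there are $O(1)$ choices for the differences and the zero entries on all walks. There are at most $2^{mDN}$ choices for the carries. The total is at most $2^{h(Q)T+2mDN}T^{O(1)}$, and (b) follows from the choice of $q$.
\end{proof}

\subsection{A Code That Verifies Itself}

\begin{proposition}\label{prop:code}
For large $T$ there are matrices with the following properties for every $F\in\cF$.
\begin{enumerate}
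\item[(P1)] Let $U\subseteq P\setminus B$ have no $F$-feeder. Suppose that error arrays $\delta_v$, $v\in U$, satisfy for all $u\to v$ in $U$
\begin{equation}\label{eq:P1}
\begin{aligned}
M^1_{uv}\delta_v(uv)&=0&&\text{if }u\notin K,\\
M^j_{uv}\Phi^{j-1}_u(\delta_v|v)&=M^j_{uv}\Phi^{j-1}_u(\delta_u)&&\text{for }2\le j\le r.
\end{aligned}
\end{equation}
Then no $\delta_v$ is large.
\item[(P2)] Suppose that \textup{(C3)} holds, $F'\in\cF$, and $W$ is feedback-free for $(F,F')$. Then no large error array $\delta$ with $Q(\delta)\supseteq W\setminus(K\cup K')$ satisfies
\begin{equation}\label{eq:P2}
M^j_{uv}\Phi^{j-1}_u(\delta)=0\qquad(2\le j\le r)
\end{equation}
on all links $(u,v)$ from $(F\cup F')$-feeders into $W$.
\end{enumerate}
\end{proposition}

The proof uses two lemmas. The first removes the adversary from the equations. It is a version, for systems of equations, of the fact that restriction does not increase analytic rank \cite{Lovett}.

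\begin{lemma}\label{lem:zero}
For fixed arrays, the probability of the system \eqref{eq:P1} does not decrease when each $\delta_v$ is replaced by $\delta_v^\circ$. The same holds for \eqref{eq:P2} and $\delta^\circ$.
\end{lemma}

\begin{proof}
The replacement has the same effect as setting $M^1_{uv}=0$ for $u\in K$ and $M^j_{uv}=0$ for $u\in B$. Make this change one round at a time. Fix the matrices of all rounds but the $j$-th. Each equation is then either independent of the matrices of round $j$, or homogeneous and linear in them jointly. A homogeneous linear system of rank $R$ holds at a uniformly random point with probability $q^{-R}$. Setting some variables to zero cannot increase its rank. Now average over the other rounds.
\end{proof}

We say that $\delta$ is \emph{hidden from} an honest node $v$ if $\Phi^r_v(\delta^\circ)=0$.

\begin{lemma}\label{lem:moment}
Let $v$ be honest.
\begin{enumerate}
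\item[(a)] The expected number of large error arrays hidden from $v$ is $O(2^{(\eta-g)T})$.
\item[(b)] Fix fewer than $p$ error arrays, and condition on each being hidden from a specified honest node. The expected number of error arrays hidden from $v$ is then $O(2^{\eta T})$, uniformly in the fixed arrays.
\item[(c)] In the setting of \textup{(P2)}, the expected number of large $\delta$ with $Q(\delta)\supseteq W\setminus(K\cup K')$ for which $\delta^\circ$ satisfies \eqref{eq:P2} is $O(2^{(\eta-g)T})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For honest $u$, the \emph{intermediate vectors} of $\delta$ at $(u,j)$ are the vectors
\[
\Phi^j_u\bigl(\pi\mapsto\delta^\circ(\pi\pi')\bigr),
\]
where $\pi'$ is a possibly empty string of honest nodes and $u\pi'$ is a walk of length at most $r-j$. There are at most $N$ of them. At $(u,0)$ with $u\notin K$, they are the entries of $\delta$ on the clean walks from $u$. For $j\ge1$, consider the component indexed by $u$ of an intermediate vector at $(u',j)$. It is zero if $u\in B$. Otherwise, by \eqref{eq:Phi}, it is $M^j_{uu'}$ times an intermediate vector at $(u,j-1)$.

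\emph{Conditioning.} In (b), let $R^j_u$ be the span of the intermediate vectors of the fixed arrays at $(u,j)$. It has at most $q^{pN}=O(1)$ elements. For $j=1,\dots,r$ in turn, reveal the restriction of $M^j_{uu'}$ to $R^{j-1}_u$, for all honest $u\to u'$. Each step determines the next subspaces, and the whole outcome determines the event on which we condition. So it suffices to prove (b) given this outcome. The outcome prescribes each matrix on a fixed subspace and imposes nothing else. The matrices therefore remain independent, and $M^j_{uu'}$ maps any fixed vector outside $R^{j-1}_u$ to a uniform vector. In (a) and (c), put $R^j_u=\{0\}$.

\emph{Cuts.} Fix $\delta$. Let $S_j$ be the set of honest $u$ for which some intermediate vector of $\delta$ at $(u,j)$ lies in $R^j_u$. The set $Q=S_0\setminus K$ is not random, and it equals $Q(\delta)$ in (a) and (c). By Lemma~\ref{lem:count}(b), a given $Q$ arises from $O(2^{(h(Q)+\eta)T})$ arrays. Detectable sets $Q$ thus contribute $O(2^{\eta T})$ to (b), and they do not occur in (a) or (c). It remains to show that, when $Q$ is not detectable, the event in question has probability $O(2^{-(h(Q)+g)T})$.

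Condition on the matrices of the rounds before $j$, which determine $S_{j-1}$. For any set $S$ of honest nodes,
\begin{equation}\label{eq:trans}
\Pr[S_j=S]\le O(1)\prod_{u'\in S}\ \prod_{u\to u',\ u\notin S_{j-1}\cup B}q^{-b_{uu'}}.
\end{equation}
Indeed, for each $u'\in S$ there are $O(1)$ choices of an intermediate vector and of its value in $R^j_{u'}$. After these choices, each matrix $M^j_{uu'}$ in the product must send a given vector outside $R^{j-1}_u$ to a given value.

There are $O(1)$ possible sequences $S_0,\dots,S_r$, so fix one. If some $S_j$ is not contained in $S_{j-1}$, then \eqref{eq:trans} has a factor with $u=u'$. This factor is at most $2^{-(h_0+1)T}$, which suffices.

Otherwise the sets are nested, and $S_j=S_{j-1}$ for at least $r-p-1$ indices $j\ge2$. We claim that each such round contributes a factor $O(2^{-(h(Q)+2g)T/r})$.

If $S_j\ne\emptyset$, then $S_j\setminus K\subseteq Q$ is not detectable. So $c'_F(S_j)\ge h(Q)+2g$ by \eqref{eq:margin}, and \eqref{eq:trans} gives the claim. In (a) and (b) this is the only case, because $v\in S_r$.

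In (c) we may have $S_{j-1}=\emptyset$. Then $\Phi^{j-1}_u(\delta^\circ)\ne0$ for every feeder $u$. The equations \eqref{eq:P2} of round $j$ therefore hold with probability at most $2^{-c'_{F\cup F'}(W)T/r}$. Since $W\setminus(K\cup K')\subseteq Q$, condition (C3) and \eqref{eq:margin} give $c'_{F\cup F'}(W)\ge h(Q)+2g$. This proves the claim.

Multiplying over the rounds finishes the proof, because the choice of $r$ gives $(1-\frac{p+1}{r})(h(Q)+2g)\ge h(Q)+g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
We bound the expected number of violations. By Lemma~\ref{lem:zero}, we may replace $\delta_v$ by $\delta_v^\circ$ in \eqref{eq:P1}. Every honest in-neighbor of a node of $U$ lies in $U$. The first line of \eqref{eq:P1} thus gives $\Phi^1_v(\delta_v^\circ)=0$ for all $v\in U$. By induction, the second gives $\Phi^j_v(\delta^\circ_v)=0$ for all $j\le r$. So each $\delta_v$ is hidden from $v$.

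Sum over the tuples one array at a time, starting with a large one. Use Lemma~\ref{lem:moment}(a) for the first array and (b) for the others. The expected number of tuples violating (P1) is $O(2^{(p\eta-g)T})=O(2^{-gT/2})$. Lemmas~\ref{lem:zero} and~\ref{lem:moment}(c) give the same bound for (P2). There are $O(1)$ choices of $F,F',U,W$. For large $T$ the total is less than $1$, so some choice of matrices has no violation.
\end{proof}

We fix such matrices and use them in every block. They are public.

\section{Solving the Rate-Limited DSST Problem}\label{sec:solve}

Each round below takes one time step. Every block has $O(1)$ rounds, so they fit after its first $n$ steps. A message of the wrong format or size is replaced by a default one. All choices are made by fixed rules, and a node that finds no admissible estimate uses $0$.

\subsection{Packets and Audits}

Each node keeps a \emph{blacklist}, whose members are nonempty sets of walks. The \emph{coding rounds} of a block are as follows. Node $v$ starts with the label $\Lambda^0_v=\{v\}$ and the vector $f^0_v=\dg(z_v)$. In round $j=1,\dots,r$, for each $u\to v$, node $u$ sends to $v$ the packet
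\[
\bigl(\Lambda^{j-1}_u,\ M^j_{uv}f^{j-1}_u\bigr).
\]
Its label is a set of walks of length $j-1$ ending at $u$. Node $v$ \emph{accepts} the packet if the label is nonempty and not on its blacklist. Otherwise it substitutes $(\emptyset,0)$. This applies also when $u=v$. It stacks the resulting vectors to form $f^j_v$, and it sets
\[
\Lambda^j_v=\{\pi v:\pi\text{ belongs to a label accepted in round }j\}.
\]
A nonempty label determines its sender and its round. There are fewer than $2^N$ nonempty labels.

A packet $(\Lambda,y)$ on $u\to v$ in round $j$ is \emph{$(\zeta,\theta)$-valid} if $y=M^j_{uv}\Phi^{j-1}_u(a)$ for a \emph{witness} array $a$ of the following form. Outside $\Lambda$ it is zero. For $\pi\in\Lambda$ we have $a(\pi)=\dg(z_\pi)$ for some $z_\pi\in\mathbb{Z}^m$ with $\|z_\pi-\cO_{o(\pi)}\zeta\|\le\theta$. Three facts follow directly.
\begin{itemize}
\item[(V1)] A $(\zeta,\theta)$-valid packet is $(\zeta',\theta+\|\zeta-\zeta'\|)$-valid.
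\item[(V2)] The packets sent in round $1$ by a node outside $K$ are $(\xi,\kappa_0)$-valid.
\item[(V3)] Suppose that all packets accepted by an honest node $u$ in round $j$ are $(\zeta,\theta)$-valid. Appending $u$ to the walks of their witnesses gives an array $a_u$, zero outside $\Lambda^j_u$, with $f^j_u=\Phi^j_u(a_u)$. So all packets sent by $u$ in round $j+1$ are $(\zeta,\theta)$-valid, with the common witness $a_u$.
\end{itemize}

A point $\zeta\in\cX$ \emph{explains} a block at $v$ if all packets accepted by $v$ in the block are $(\zeta,\tau)$-valid. A block is \emph{intact} if no honest node has on its blacklist a label sent to it in round $1$ by a node outside $K$, or in a later round by an honest node. In an intact block these packets are used unchanged, since an honest packet with an empty label is already zero. In particular, $\Lambda^j_v$ contains all clean walks of length $j$ that end at $v$.

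\begin{lemma}\label{lem:sound}
Consider an intact block and a set $U\subseteq P\setminus B$ with no $F$-feeder. Suppose that, for each $v\in U$, a point $\zeta_v\in\xi+2\Omega$ explains the block at $v$. Then $\|\zeta_v-\xi\|\le2\Gamma\tau$ for all $v\in U$.
\end{lemma}

\begin{proof}
Let $z_i^*=z_i$ for $i\notin K$, and let $z_i^*$ be a rounding of $\cO_i\xi$ for $i\in K$. On the walks of lengths $1,\dots,r$ ending at $v$, define two arrays. The first, $a_v$, is given by (V3) for $(\zeta_v,\tau)$. The second, $a_v^*$, equals $\dg(z^*_{o(\pi)})$ on the labels $\Lambda^j_v$ and zero elsewhere. The labels contain the clean walks. So $a_v-a_v^*$ extends to an error array $\delta_v$ with shift $\zeta_v-\xi$ and tolerance $2\tau$.

Let $u\to v$ in $U$ and $j\ge2$. The packet used by $v$ is the one sent by $u$, so
\[
M^j_{uv}\Phi^{j-1}_u(a_v|v)=M^j_{uv}\Phi^{j-1}_u(a_u).
\]
Its label is unchanged too, so $a_v^*|v=a_u^*$ on the walks of length $j-1$ ending at $u$. Subtracting gives the second line of \eqref{eq:P1}. For $u\notin K$ we have $M^1_{uv}a_v(uv)=M^1_{uv}\dg(z_u)=M^1_{uv}a_v^*(uv)$, which gives the first. Now apply (P1) and Lemma~\ref{lem:count}(a).
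\end{proof}

To \emph{audit} a block with an estimate $\hat\xi_v$, node $v$ examines the packets it accepted in that block. For each round $j$, it lists the labels of those that are not $(\hat\xi_v,2j\kappa)$-valid.

\begin{lemma}\label{lem:audit}
Suppose that all honest nodes audit the same set of blocks with accurate estimates, and that each takes the labels it lists as its blacklist.
\begin{enumerate}
\item[(a)] If an honest node accepted, in an audited block $k$, a packet that is not $(\xi_k,\tau)$-valid, then its label is on that node's blacklist.
\item[(b)] Every block run with these blacklists is intact.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (V1), since $2j\kappa+\kappa\le\tau$. By (V1) and (V2), a label sent in round $1$ by a node outside $K$ is never listed.

Suppose that an honest $v$ lists a label $\Lambda$ sent by an honest $u$ in round $j\ge2$ of an audited block. The estimates of $u$ and $v$ differ by at most $2\kappa$. By (V1), the packet is not $(\hat\xi_u,2(j-1)\kappa)$-valid. By (V3), neither is some packet that $u$ accepted in round $j-1$, say from $u'$. So $u$ lists its label, which is
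\[
\Lambda'=\{\pi:\pi\text{ ends at }u'\text{ and }\pi u\in\Lambda\}\ne\emptyset.
\]
Node $u$ can form $\Lambda$ only by accepting $\Lambda'$. It therefore does not send $\Lambda$ while these blacklists are in use.
\end{proof}

\subsection{Asymptotic Tracking}

Fix an integer $\mu_0>2(\Gamma\bar\tau+\kappa_0)$. Blacklists start empty. In every block the nodes run the coding rounds and a flood modulo $\mu_0$, and they store everything.

They also run background stages $l=1,2,\dots$, one after another, on a fixed schedule that uses one bit per link per block. Stage $l$ starts after block $l$ and floods the readings of blocks $0,\dots,l$ modulo $2^{l^2}$. When it ends, each node estimates $\xi_0,\dots,\xi_l$ by Lemma~\ref{lem:flood} with $\zeta=0$. It audits these blocks afresh and replaces its blacklist by the result.

At the end of block $k$, a node takes its estimate of $\xi_l$ from the last completed stage $l$. It then processes the stored blocks $l+1,\dots,k$ in order. For each block it forms the prediction $\bar\xi$ and picks a point of $\bar\xi+\Omega$ that explains the block. It refines this point by Lemma~\ref{lem:flood}, using the flood modulo $\mu_0$.

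\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:asym}]
A link carries at most $c'_{uv}T+O(1)$ bits per block, so Assumption~\ref{as3} holds for large $T$.

Fix an execution. The norm of $\xi_k$ grows at most exponentially in $k$. So there is $l_0$ such that, in every stage $l\ge l_0$, all estimates of honest nodes are accurate. By Lemma~\ref{lem:audit}(b), all blocks after stage $l_0$ are intact.

Suppose that an honest node accepts in block $k$ a packet that is not $(\xi_k,\tau)$-valid. By Lemma~\ref{lem:audit}(a), it never accepts that label after stage $\max(k,l_0)$. There are finitely many nodes and labels. Hence there is $k_0$ such that every block $k\ge k_0$ is intact and is explained by $\xi_k$ at every honest node.

Once the last completed stage satisfies $l\ge\max(k_0,l_0)$, an honest node $v$ starts from an accurate estimate. By \eqref{eq:pred}, it finds a point $\zeta_v$ that explains the next block, and $\zeta_v\in\xi+2\Omega$. Apply Lemma~\ref{lem:sound} with $U=P\setminus B$ and with $\zeta_u=\xi$ for $u\ne v$. It gives $\|\zeta_v-\xi\|\le2\Gamma\tau$, so the refined estimate is accurate. By induction, so is the estimate of $\xi_k$.
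\end{proof}

\subsection{Uniform Tracking}

Now assume (C3). Put $J=p^2+p$ and $H_j=2^Np^{j-1}$. Blacklists start empty. In each block, node $v$ forms its prediction $\bar\xi_v$ and performs six steps.

\begin{enumerate}
\item \emph{Coding.} It runs the coding rounds.
\item \emph{Checking.} It looks for $\zeta_v\in\bar\xi_v+\Omega$ that explains the block. If there is none, it \emph{fails} and takes level $0$.
\item \emph{Alarms.} In alarm round $j=1,\dots,J$, each node whose level is less than $j$ sends an alarm on all outgoing links. For each incoming link and each $j$, node $v$ heeds the first $H_j$ alarms that ever arrive on that link in round $j$, and ignores all later ones. If it heeds an alarm in round $j$ and has no level yet in this block, it takes level $j$. A node left without a level takes level $\infty$.
\item \emph{Disclosure.} The \emph{record} of $v$ consists of its level, $\dg(z_v)$, and all packets it received in Step 1, accepted or not. In each of $p$ rounds, a node of finite level sends on all outgoing links its record and everything it received in earlier disclosure rounds of the block. A node of level $\infty$ stays silent.
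\item \emph{Decoding.} If its level exceeds $p$, node $v$ keeps $\zeta_v$. Otherwise it chooses a point by the rule below.
\item \emph{Refinement and audit.} It takes part in a flood modulo $\mu_0$ and refines its point by Lemma~\ref{lem:flood}. It audits the block with the result and adds the listed labels to its blacklist.
\end{enumerate}

A \emph{run} is a conceivable course of Steps 1--4 in one block. It is specified by a pattern in $\cF$, a state $\xi\in\cX$, readings satisfying \eqref{eq:reading}, the Byzantine messages, and the predictions, blacklists and alarm counters of the honest nodes. A run is \emph{regular} if
\begin{itemize}
\item $\xi\in\bar\xi_u+\Omega$ for every honest $u$,
\item the block is intact, and
\item no honest node ignores an alarm from an honest node.
\end{itemize}
In Step 5, a node of level at most $p$ chooses the state of any regular run in which it is honest and has its actual prediction, record and received disclosure messages.

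The adversary can raise false alarms and can make an alarm reach only part of the network. The next lemma shows that the rule works nonetheless.

\begin{lemma}\label{lem:two}
Consider two regular runs, with patterns $F,F'$ and states $\xi,\xi'$. Suppose that a node $v\notin B\cup B'$ has level at most $p$, and has the same prediction, record and received disclosure messages in both. Then $\|\xi-\xi'\|\le\Gamma\bar\tau$.
\end{lemma}

\begin{proof}
The common prediction gives $\xi-\xi'\in2\Omega$. There are only $p-1$ nodes other than $v$. So for some $\lambda\in\{p,2p,\dots,p^2\}$, no node outside $B\cup B'$ has a level in $(\lambda,\lambda+p]$ in the first run. Let $W$ be the set of nodes with a path to $v$ in $\cG-(B\cup B')$ all of whose nodes have level at most $\lambda$ in the first run. Then $v\in W$. Below, feeders are $(F\cup F')$-feeders of $W$.

\emph{The runs agree on $W$.} Suppose that a node has such a path of length $i\le p-1$. We claim that it has the same record in both runs, and receives the same messages in disclosure rounds $1,\dots,p-i$. For $i=0$ this is the hypothesis. For $i\ge1$, its successor on the path receives the same message from it in round $p-i+1$, by induction. The node is honest in both runs and is not silent in the first. So this message contains exactly the data in question.

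\emph{The set $W$ is feedback-free.} Every node of $W$ receives the same messages in the first disclosure round of both runs. Hence each feeder has the same level in both. This level exceeds $\lambda$, since the feeder is not in $W$, and so it exceeds $\lambda+p$. In a regular run, if an honest node has level $j<J$, then its honest out-neighbors have level at most $j+1$. So every node reachable from $W$ in $\cG-B$ has level less than $\lambda+p$ in the first run. The same holds for $\cG-B'$ in the second run. No such node is a feeder.

\emph{The feeders send valid packets.} Let $u$ be a feeder, and let $U$ be the set of nodes that reach $u$ in $\cG-B$. No node of $U$ fails in the first run, since $u$ would then have level less than $p$. The set $U$ has no $F$-feeder, so Lemma~\ref{lem:sound} gives $\|\zeta_u-\xi\|\le2\Gamma\tau$. By (V1) and (V3), the packets sent by $u$ in rounds $2,\dots,r$ are $(\xi,3\Gamma\tau)$-valid. Their witnesses form one array $a_u$ on the walks of lengths $1,\dots,r-1$ ending at $u$. The second run gives an array $a'_u$ for $\xi'$ in the same way.

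\emph{Conclusion.} The packets from $u$ into $W$, including their labels, are the same in both runs. Put $\delta=a_u-a'_u$ on the walks just mentioned, for every feeder $u$. On the walks of length $0$ at nodes $i\in W\setminus(K\cup K')$, put $\delta(i)=\dg(z_i)-\dg(z_i')$, using the readings of the two runs. These entries are zero because the records agree. The labels contain the walks that are clean for $F$. So $\delta$ extends to an error array for $F$ with shift $\xi-\xi'$ and tolerance $6\Gamma\tau=\bar\tau$. It satisfies \eqref{eq:P2}, and $Q(\delta)\supseteq W\setminus(K\cup K')$. By (P2) it is not large, and Lemma~\ref{lem:count}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:unif}]
We show by induction on $k$ that all estimates of honest nodes are accurate. Assume this for the blocks before $k$. Then \eqref{eq:pred} holds in blocks $0,\dots,k$, and block $k$ is intact by Lemma~\ref{lem:audit}(b).

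Suppose that an honest node failed in an earlier block. The true state did not explain that block, so by Lemma~\ref{lem:audit}(a) the node added a label to its blacklist. The label was new, because the node had just accepted it. There are fewer than $2^N$ nonempty labels. So the node fails in at most $2^N=H_1$ of the blocks $0,\dots,k$.

A node takes level $j\ge1$ in at most $(p-1)H_j$ blocks, and $H_j+(p-1)H_j=H_{j+1}$. By induction on $j\le J+1$, an honest node has level less than $j$ in at most $H_j$ of the blocks $0,\dots,k$. So none of its alarms is ignored by an honest node, and the actual run of block $k$ is regular.

Let $v$ be honest. If its level exceeds $p$, then no node that reaches $v$ in $\cG-B$ has failed. Lemma~\ref{lem:sound} then gives $\|\zeta_v-\xi\|\le2\Gamma\tau$. If its level is at most $p$, the actual run is a candidate in Step 5, and Lemma~\ref{lem:two} bounds the error by $\Gamma\bar\tau$. In both cases Step 6 gives an accurate estimate. This completes the induction.

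It remains to check Assumption~\ref{as3}. Apart from disclosures, a link carries at most $c'_{uv}T+O(1)\le c''_{uv}T$ bits per block, for some $c''_{uv}<c_{uv}$ and large $T$. An honest node discloses in at most $H_{J+1}$ blocks of the entire execution, and sends $O(T)$ bits each time. A window of $L$ steps meets at most $L/T+2$ blocks. So the number of strings in the window is at most
\[
2^{c''_{uv}(L+2T)}\,(L+3)^{H_{J+1}}\,2^{O(T)}.
\]
For fixed $T$, this is at most $2^{c_{uv}L+\sigma}$ for a suitable $\sigma$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For a fixed attacked set on a known synchronous network, we have determined the average rates that permit secure tracking. The factor two in the number of attacks, familiar from sparse detectability, decides whether the state can be identified. It affects the rates only when a uniform error bound is required, and then only on cuts without feedback.

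Three questions remain. Our uniform algorithm sends a bounded number of bursts at times that the adversary can choose, and we do not know whether Theorem~\ref{thm:unif} holds when all message sizes must be fixed in advance. Our constants and decoders are impractical, and it would be useful to know which systems admit efficient algorithms near the optimal rates. Finally, audits rely on the attacked set being fixed, so the rate region against a moving adversary needs a different idea.

\end{document}
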